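\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\Gm}{G_{\text{mem}}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\result}[1]{\medskip\noindent\textbf{Theorem #1.}}

\begin{document}

\title{Source drift and the cost of closing the memory loophole in tests of local realism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the trials of a Bell test are independent and identically distributed, the prediction-based-ratio (PBR) protocol rejects local realistic models with memory at the same asymptotic rate at which memoryless models can be rejected. We study how far this extends to sources with a hidden, stationary and ergodic drift. For drifts that act by symmetries of the local polytope, and whose symmetry average is local, we determine the exact trade-off between the two optimal rates and the entropy rate of the drift, in every finite Bell scenario. In this class, closing the memory loophole is free at zero entropy. For every nonlocal quantum distribution, outcome relabelings of arbitrarily small entropy rate can make it costly. In a CHSH test with perfect Bell pairs, sign drifts can remove a fraction of the rate arbitrarily close to one while the rate against memoryless models stays arbitrarily close to its steady value. The entropy threshold for this is about $0.2104$ bits per trial. For Markovian sign flips of perfect Bell pairs, the data have an exact local model with memory if and only if the flip probability $\epsilon\leq1/2$ is at least $1/8$, and an exact memoryless model if and only if $\epsilon\geq\sqrt2-1$. For weak violations, rare outages can make the data exactly local with memory while reducing the rate against memoryless models by a vanishing fraction. The limitations apply to all valid analysis protocols.
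\end{abstract}

\maketitle

\section{Introduction}

A test of local realism (LR) consists of trials in which separated parties choose settings at random and record outcomes. The trials normally reuse one apparatus, so an LR model could adapt to the earlier settings and outcomes. This is the memory loophole~\cite{Barrett}. It is closed by reporting a $p$-value that is valid for all such models~\cite{Gill}.

Zhang, Glancy and Knill~\cite{ZGK} showed that this protection is asymptotically free for a steady source. If the trials are independent with distribution $q$, their prediction-based-ratio (PBR) protocol gives $p$-values of about $2^{-nS(q)}$ after $n$ trials, where $S(q)$ is the statistical strength of Ref.~\cite{VanDam}. A larger exponent is impossible even if memory is ruled out by assumption. Other results point the same way. Memory does not increase the largest tail probability of the number of wins in the Clauser-Horne-Shimony-Holt (CHSH) game~\cite{CHSH,Barrett} or in any other win/lose game~\cite{Elkouss}. More generally, an adaptive adversary does not change the Stein exponent between two convex sets of single-trial distributions~\cite{Brandao}.

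Real sources drift. Reference~\cite{ZGK} proves that PBR $p$-values stay valid under drift, but leaves their performance open. Some loss is to be expected from any analysis, because drift can wash out the correlations. The question is whether protection against memory causes an \emph{additional} loss that no better protocol can avoid.

Here we show that it can, and that the additional loss can be total. We compare the best confidence-gain rate $\Gm$ against LR models with memory to the best rate $G_0$ against memoryless LR models. The latter may have hidden variables with arbitrary correlations in time. The quantum sources that we consider have no memory of settings or outcomes: their drift could be fixed before the experiment starts.

Our main result concerns stationary ergodic drifts that act through a group of symmetries of the Bell scenario, such as relabelings of outcomes. Assuming that the group average of the distribution is local, we find the supremum of $G_0-\Gm$ for every bound on the entropy rate of the drift. The extremal drifts are built from random codes. We then show that simple drifts have the same effect. For Markovian sign flips in a CHSH test we find the exact flip probabilities at which $\Gm$ and $G_0$ vanish. For any nonlocal quantum distribution, mixed with enough white noise to make the violation weak, we give a source that works almost all of the time, keeps almost all of $G_0$, and has $\Gm=0$.

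The mechanism is the difference between prediction and hindsight. Against memoryless models, later trials may be used to infer the state of the source in an earlier trial. A model with memory can first see how a trial turned out and then stage a drift that excuses the result. For the same reason, a herald must not be able to depend on the settings of its trial.

The closest earlier observation that we know is due to Ramdas \emph{et al.}~\cite{Ramdas}. They showed that a test supermartingale is automatically valid for the ``fork-convex hull'' of its null hypothesis, which makes supermartingales powerless for testing exchangeability. Passing from memoryless LR models to models with memory is an instance of taking this hull. For CHSH wins, the enlarged class consists of Santha-Vazirani sources~\cite{SV}. Gallego \emph{et al.}~\cite{Gallego} distinguish several notions of locality for sequences of measurements. Memory is also known to matter in networks~\cite{Weilenmann}, where the single-trial null hypothesis is not convex. To our knowledge, the size of the gap between $G_0$ and $\Gm$ in ordinary Bell tests has not been determined before. Our proofs use established ideas from universal gambling~\cite{Algoet}, soft covering and likelihood encoding~\cite{Wyner,Cuff}, block-Markov coding~\cite{CoverElGamal,Gossner} and random list decoding~\cite{Elias}.

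Section~\ref{sect:results} defines the rates and states the results, and Sec.~\ref{sect:theory} proves them. The Appendix collects the statistical facts that we use and evaluates the general trade-off for the CHSH test.

\section{Comparison of Gain Rates}
\label{sect:results}

Fix finitely many parties, settings and outcomes, and a setting distribution that gives every setting combination positive probability. The \emph{record} $x$ of a trial lists its settings and outcomes. Each local deterministic strategy $\lambda\in\Lambda$ induces a distribution $p_\lambda$ of $x$. The convex hull of the $p_\lambda$ is the local polytope $\cL$. It contains the distribution $u$ whose outcomes are uniform given the settings. We write $H$ for entropy and $D$ for the Kullback-Leibler divergence, and $\log$ has base $2$. The statistical strength is
\begin{equation}
S(q)=\min_{p\in\cL}D(q|p).
\end{equation}

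An \emph{LR model with memory} is a distribution of $x_1,\ldots,x_n$ for which the conditional distribution of each record, given the earlier records, is in $\cL$. This is the two-sided memory of Ref.~\cite{Barrett}. A \emph{memoryless LR model} is an arbitrary mixture of products $p_{\lambda_1}\otimes\cdots\otimes p_{\lambda_n}$. The second class is contained in the first.

A \emph{source} is specified by a stationary ergodic process $(s_k)$ with finitely many values, called the drift, and a distribution $q_s$ for each value. Given the drift, the records are independent and $x_k$ has distribution $q_{s_k}$. The records then form a stationary ergodic process too.

A \emph{protocol} is a sequence of functions $\pv_n(x_1,\ldots,x_n)$. It is valid for a class of models if $\text{Prob}(\pv_n\leq\alpha)\leq\alpha$ for all $n$, all $\alpha\geq0$ and all models in the class. It attains the confidence-gain rate $G$ on a source if, almost surely,
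\begin{equation}
\liminf_{n\to\infty}\,-\tfrac1n\log\pv_n\geq G.
\end{equation}
We define $\Gm$ and $G_0$ as the suprema of the rates attained by protocols valid for models with memory and for memoryless models, respectively. A protocol may be tailored to the law of the source, but it does not see the drift.

\subsection{Stationary Drifts}

A \emph{Bell function} is a function $R\geq0$ with $\av{R}_p\leq1$ for all $p\in\cL$. By a PBR protocol we mean one that returns $\pv_n=\min(1,1/\prod_kR_{k-1}(x_k))$, where the Bell function $R_{k-1}$ is chosen using $x_1,\ldots,x_{k-1}$. Such protocols are valid for models with memory~\cite{ZGK}.

Let $q^{(d)}$ be the conditional distribution of a record given the preceding $d$ records, and let $q^{(\infty)}$ be the one given the infinite past. Our starting point adapts the theory of log-optimal gambling~\cite{Algoet}.

\result{1} For every source,
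\begin{gather}
\Gm=\av{S(q^{(\infty)})}=\sup_d\,\av{S(q^{(d)})},\label{eq:gmem}\\
\Gm\leq G_0\leq\av{S(q_{s_1})}.\label{eq:order}
\end{gather}
A single PBR protocol attains $\Gm$ on all sources.
\medskip

Thus the losses found below are not defects of the PBR method. No protocol that closes the memory loophole does better.

\subsection{Drifts of Bounded Entropy}

Let $\Gamma$ be a group of permutations of the records that map $\cL$ onto itself. Fix a nonlocal distribution $q$. A \emph{$\Gamma$-drift} takes values in $\Gamma$, and $q_s=sq$ is the image of $q$ under $s$. Every trial then has the same strength $S=S(q)$.

For a distribution $\kappa$ on $\Gamma$, put
\begin{equation}
q_\kappa=\sum_s\kappa(s)\,sq,\qquad I(\kappa)=H(q_\kappa)-H(q).
\end{equation}
Let $\bar q$ be $q_\kappa$ for uniform $\kappa$, and let $C=H(\bar q)-H(q)$. Define
\begin{equation}
g(J)=\min\big\{\av{S(q_\kappa)}:\av{I(\kappa)}\leq J\big\},
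\label{eq:g}
\end{equation}
where the minimum is over randomly chosen $\kappa$. By compactness and Carath\'eodory's theorem, it is achieved with finitely many values of $\kappa$.

\result{2} Assume that $\bar q\in\cL$.

(a) For every $\Gamma$-drift of entropy rate at most $h$, there is a $J$ with $0\leq J\leq\min(h,C)$ such that
\begin{equation}
g(J)\leq\Gm\leq G_0\leq\min(S,C-J).
\end{equation}

(b) For every $J\in[0,C]$ and $\eta>0$, there is a $\Gamma$-drift of entropy rate at most $J$ such that
\begin{equation}
\Gm\leq g(J)+\eta,\quad G_0\geq\min(S,C-J)-\eta.
\end{equation}
This drift is a function of a finite Markov chain.
\medskip

The two outer bounds in (a) can therefore be approached by the same source. In particular, the supremum of $G_0-\Gm$ over $\Gamma$-drifts of entropy rate at most $h$ is exactly
\begin{equation}
\Delta(h)=\sup_{0\leq J\leq\min(h,C)}\big[\min(S,C-J)-g(J)\big].
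\label{eq:cost}
\end{equation}

If $I(\kappa)=0$, then $q_\kappa$ is one of the $sq$. Hence $g(0)=S$, and every $\Gamma$-drift of zero entropy has $\Gm=G_0=S$, as a steady source does.

On the other hand, choosing $\kappa$ uniform with probability $J/C$ and a point mass otherwise gives $g(J)\leq S(1-J/C)$. So $\Delta(h)>0$ for all $h>0$ whenever $S<C$. If $q$ is any nonlocal quantum distribution and $\Gamma$ consists of all local relabelings of outcomes, then $\bar q=u$ and $S<C$ (App.~\ref{app:stat}). For this group, no positive bound on the entropy rate guarantees that closing the loophole is free.

For the CHSH test, take uniform settings $i,j\in\{1,2\}$ and outcomes $a,b=\pm1$. Put
\begin{equation}
w(x)=(-1)^{(i-1)(j-1)}ab,\quad q^{[z]}(x)=\frac{1+zw(x)}{16}.
\end{equation}
The CHSH value of $q^{[z]}$ is $4z$, and $q^{[z]}\in\cL$ if and only if $|z|\leq1/2$. A Bell state with white noise gives $q=q^{[v]}$, and we assume $1/2<v\leq1/\sqrt2$. A \emph{sign drift} has $s_k=\pm1$ and $q_s=q^{[sv]}$. With the usual measurements in the $xz$-plane, the sign is changed by applying $\sigma_y$ to one qubit at the source.

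Let $H_2$ be the binary entropy, $r_0=(1-v)/2$ and $h_*=H_2(1/4)-H_2(r_0)$. Appendix~\ref{app:chsh} shows that for sign drifts
\begin{equation}
\Delta(h)=S-g(h).
\label{eq:chshcost}
\end{equation}
Here $g(h)=0$ for $h\geq h_*$, while for $h<h_*$
\begin{equation}
g(h)=r\log3+\log\tfrac43-H_2(r)>0,
\label{eq:chshg}
\end{equation}
with $r<1/4$ determined by $H_2(r)=H_2(r_0)+h$.

For perfect Bell pairs, $S\approx0.0463$ and $h_*\approx0.2104$ bits per trial. At this entropy, and at no smaller one, there are sign drifts for which $G_0$ is arbitrarily close to $S$ and $\Gm$ is arbitrarily close to zero.

\subsection{Markovian Sign Flips}

Suppose that the sign in the CHSH test flips between successive trials independently with probability $\epsilon\in(0,1/2]$. Define
\begin{equation}
\epsilon_{\text{mem}}=\frac{4v^2-1}{8v^2+4},\qquad
\epsilon_0=\frac{\sqrt{4v^2-1}}{2v+\sqrt{4v^2-1}}.
\end{equation}

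\result{3} (a) If $\epsilon\geq\epsilon_{\text{mem}}$, the distribution of the records is an LR model with memory for every $n$. Otherwise $\Gm>0$.

(b) If $\epsilon\geq\epsilon_0$, it is a memoryless LR model for every $n$. Otherwise $G_0>0$.
\medskip

For perfect Bell pairs, $\epsilon_{\text{mem}}=1/8$ and $\epsilon_0=\sqrt2-1$. Between these values, memoryless LR is rejected exponentially fast. Yet a protocol that closes the memory loophole returns $\pv_n\leq\alpha$ with probability at most $\alpha$, however large $n$ is.

For a weak violation $v=1/2+\delta$, the thresholds have different orders: $\epsilon_{\text{mem}}\sim2\delta/3$ and $\epsilon_0\sim2\sqrt\delta$. At a CHSH value of $2.0001$, they are about $1.7\times10^{-5}$ and $10^{-2}$.

\subsection{Rare Switches and Weak Violations}

For weak violations, $G_0$ can be almost unaffected by a two-state drift that makes $\Gm$ vanish. Consider a family of sources indexed by $\delta\to0$ in a fixed Bell scenario. The drift is a Markov chain on $\{1,2\}$ that leaves state $s$ with probability $\epsilon_s>0$ per trial.

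\result{4} Suppose that $\|q_1-q_2\|_1$ and all entries of $q_1,q_2$ are bounded away from zero, and that $S(q_s)=O(\delta^2)$ for $s=1,2$. Suppose also that $\epsilon_1,\epsilon_2\leq\delta^\gamma$ and $\epsilon_1\epsilon_2\leq\delta^{1+\gamma}$ for a fixed $\gamma\in(0,1)$. Then
\begin{equation}
G_0=\av{S(q_{s_1})}-o(\delta^2).
\end{equation}

For sign flips with $v=1/2+\delta$ we have $S=\Theta(\delta^2)$. So throughout the range $\epsilon_{\text{mem}}\leq\epsilon\leq\delta^{(1+\gamma)/2}$, we get $\Gm=0$ and $G_0/S\to1$.

A second application is to outages. Let $q$ be any nonlocal quantum distribution, and let $p$ be the last local point on the segment from $u$ to $q$. Define $q_\delta$ by $(1-\delta)q_\delta+\delta u=p$. For small $\delta$, this is a nonlocal mixture of $q$ and $u$ with $S(q_\delta)=\Theta(\delta^2)$ (App.~\ref{app:stat}). Let the source produce $q_\delta$ when it works and $u$ when it does not. It fails with probability $\delta$ per trial and recovers with probability $\sqrt\delta$, so it works in at least a fraction $1-\sqrt\delta$ of the trials.

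Given any history, the next trial is an outage with probability at least $\min(\delta,1-\sqrt\delta)=\delta$. Its conditional distribution thus lies between $p$ and $u$ and is local. The data are therefore exactly those of an LR model with memory. Theorem~4 with $\gamma=1/2$ gives the other rate:
\begin{equation}
\Gm=0,\qquad G_0=(1-o(1))\,S(q_\delta).
\end{equation}

\section{Theory}
\label{sect:theory}

We use two elementary facts, which are justified in App.~\ref{app:stat}.

\emph{Markov bound.} If $T_n\geq0$ has expectation at most $1$ under every product $p_{\lambda_1}\otimes\cdots\otimes p_{\lambda_n}$, then $\min(1,1/T_n)$ is valid for memoryless models. In particular, one may multiply such statistics over disjoint blocks of trials.

\emph{Comparison bound.} Let $Q_n$ be the joint distribution of the source's first $n$ records and some auxiliary variables. Let $P_n$ be a distribution of the same variables whose record marginal is in a given class of models. If $n^{-1}\log(Q_n/P_n)$ converges to a constant $G$ in $Q_n$-probability along a subsequence, then no protocol valid for that class attains a rate above $G$. The source may first be conditioned on an event of positive probability.

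\subsection{Stationary Drifts}

We prove Theorem~1. A \emph{rule} consists of an integer $d$ and an assignment of a strictly positive, rational-valued Bell function to each string of $d$ records. It uses the constant function $1$ in the first $d$ trials, and afterwards the function assigned to the preceding $d$ records. Enumerate the rules by $r=1,2,\ldots$. Let $T^{(r)}_n$ be the product of the values of rule $r$ in the first $n$ trials, and put $T_n=\sum_r2^{-r}T_n^{(r)}$.

As a function of $x_{n+1}$, the ratio $T_{n+1}/T_n$ is a convex combination of Bell functions with weights determined by the past. So $T_n$ defines a PBR protocol. By the ergodic theorem, it attains the expected logarithmic increment of every rule. For fixed $d$, the supremum of these increments is at least $\av{S(q^{(d)})}$ (App.~\ref{app:stat}). The protocol therefore attains $\sup_d\av{S(q^{(d)})}$.

For the converse, fix $d$ and $\eta>0$. For each string of $d$ records with positive probability, choose a strictly positive $p^{(d)}\in\cL$ with $D(q^{(d)}|p^{(d)})\leq S(q^{(d)})+\eta$. Let $P_n$ be the LR model with memory that uses $p^{(d)}$ whenever it is defined and $u$ otherwise. The Shannon-McMillan-Breiman and ergodic theorems show that $n^{-1}\log(Q_n/P_n)$ converges almost surely to
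\begin{equation}
\av{H(q^{(d)})}-\av{H(q^{(\infty)})}+\av{D(q^{(d)}|p^{(d)})}.
\end{equation}
By the comparison bound, this is at least $\Gm$. As $d\to\infty$, martingale convergence gives $q^{(d)}\to q^{(\infty)}$. Since $H$ and $S$ are continuous and $\eta$ is arbitrary,
\begin{equation}
\Gm\leq\av{S(q^{(\infty)})}=\lim_d\,\av{S(q^{(d)})}.
\end{equation}
This proves Eq.~\eqref{eq:gmem}.

The first inequality in Eq.~\eqref{eq:order} follows from the inclusion of the model classes. For the second, use the drift as the auxiliary variable. Compare with the memoryless model that has the same drift and replaces each $q_s$ by a closest local distribution. The normalized log-likelihood ratio converges to $\av{S(q_{s_1})}$.

\subsection{Drifts of Bounded Entropy}

To prove Theorem~2(a), let $\kappa$ be the conditional distribution of $s_1$ given all earlier records. Then $q^{(\infty)}=q_\kappa$. Put $J=\av{I(\kappa)}$. The entropy rate of the records is $H(q)+J$, and their conditional entropy given the drift is $H(q)$ per trial. Hence $J$ is the mutual information rate between drift and records, and $0\leq J\leq h$. Concavity of entropy gives $H(q_\kappa)\leq H(\bar q)$, so $J\leq C$. Theorem~1 now gives $\Gm\geq g(J)$ and $G_0\leq S$.

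The function $\log\bar q$ is constant on orbits of $\Gamma$, so its expectation under each $sq$ is $-H(\bar q)$. In particular $C=D(q|\bar q)$. Compare the source with the memoryless model $\bar q^{\otimes n}$. The normalized log-likelihood ratio converges to $H(\bar q)-H(q)-J$, so $G_0\leq C-J$. This proves (a).

For (b), we construct the drift, give a model with memory that imitates it, and give a test that no memoryless model passes.

\emph{The drift.} Let $N$ be large and $M=\lfloor2^{NJ}\rfloor$. We will choose two tables $c,e:\{1,\ldots,M\}\to\Gamma^N$. Divide the trials into blocks of length $N$, and draw independent uniform messages $m_l\in\{1,\ldots,M\}$. The drift in block $l$ is the entrywise product
\begin{equation}
c(m_{l-1})\,e(m_l).
\label{eq:code}
\end{equation}
Shift the block boundaries by a uniformly random offset. The result is a function of a stationary irreducible finite Markov chain, whose state consists of two messages and the position in the block. It is ergodic and has entropy rate at most $N^{-1}\log M\leq J$.

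The table $e$ makes each block look noisier as long as its message is unknown. The table $c$ ties that message to the next block. A model with memory will be able to choose the message after seeing the block, whereas a memoryless model cannot make the next block depend on what happened in this one.

\emph{Choice of $e$.} Using the finitely many values of an optimal $\kappa$ in Eq.~\eqref{eq:g} in their proper proportions, choose $\kappa_1,\ldots,\kappa_N$ with
\begin{align}
\textstyle\sum_kI(\kappa_k)&\leq NJ+O(1),\notag\\
\textstyle\sum_kS(q_{\kappa_k})&\leq Ng(J)+O(1).
\label{eq:kappas}
\end{align}
Let $B=\bigotimes_kq_{\kappa_k}$, and let $P^*$ be the product of local distributions closest to its factors. For $\sigma\in\Gamma^N$, write $W_\sigma=\bigotimes_k\sigma_kq$, and put
\begin{equation}
Z=\frac1M\sum_mW_{e(m)}.
\end{equation}
Draw all entries of $e$ independently, with $e(m)_k$ distributed as $\kappa_k$. The average of $Z$ over tables is $B$, so
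\begin{equation}
\av{D(Z|P^*)}=\av{D(Z|B)}+D(B|P^*).
\end{equation}
The last term is at most $Ng(J)+O(1)$.

To bound the other term, let $\xi$ have distribution $W_{e(1)}$ and put $\iota=\log[W_{e(1)}(\xi)/B(\xi)]$. Use the symmetry among messages, and apply Jensen's inequality to the average over $e(2),\ldots,e(M)$. This gives
\begin{align}
\av{D(Z|B)}&\leq\av{\log(1+2^\iota/M)}\notag\\
&\leq1+\av{\max(\iota-\log M,0)}.
\end{align}
The variable $\iota$ is a sum of $N$ independent, uniformly bounded terms. Its mean is $\sum_kI(\kappa_k)\leq\log M+O(1)$. The right-hand side is therefore $O(\sqrt N)$, and we can fix $e$ with
\begin{equation}
D(Z|P^*)\leq Ng(J)+O(\sqrt N).
\label{eq:cover}
\end{equation}

\emph{The model with memory.} This step works for every table $c$. Condition the source on offset zero. Let $y_l$ be the records of block $l$, and put $\xi_l=c(m_{l-1})^{-1}y_l$. For the source, the pairs $(m_l,\xi_l)$ are independent and identically distributed, and $\xi_l$ has distribution $Z$.

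The model draws $m_0$ uniformly. In block $l$ it uses $c(m_{l-1})P^*$, which is a product of local distributions. After the block, it computes $\xi_l$ and draws $m_l$ with probability
\begin{equation}
\frac{W_{e(m_l)}(\xi_l)}{MZ(\xi_l)},
\end{equation}
or arbitrarily if $Z(\xi_l)=0$. Given the earlier records, each record's distribution is a mixture of local distributions. So this is an LR model with memory.

For $L$ blocks, the likelihood ratio of source to model, with the messages included, is $\prod_{l=1}^LZ(\xi_l)/P^*(\xi_l)$. The law of large numbers, the comparison bound and Eq.~\eqref{eq:cover} give
\begin{equation}
\Gm\leq g(J)+O(N^{-1/2}).
\label{eq:memupper}
\end{equation}

\emph{Choice of $c$.} Put $G_*=\min(S,C-J)$ and $\zeta=\eta/2$. Let $R$ be a Bell function with $\av{\log R}_q=S$. Let $R'=q/\bar q$, with $R'=0$ where $q=0$. Define $A$ as the set of strings $\xi$ of $N$ records whose entries $\xi(k)$ satisfy
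\begin{align}
\textstyle\prod_kR(\xi(k))&\geq2^{N(S-\zeta)},\notag\\
\textstyle\prod_kR'(\xi(k))&\geq2^{N(C-\zeta)}.
\end{align}
By the law of large numbers, $\beta_N=1-q^{\otimes N}(A)$ tends to zero.

For $\boldsymbol\lambda\in\Lambda^N$ and $\sigma\in\Gamma^N$, let $\phi(\boldsymbol\lambda,\sigma)$ be the probability that $\sigma^{-1}y\in A$ when $y$ has distribution $\bigotimes_kp_{\lambda_k}$. The entries of $\sigma^{-1}y$ are independent and have local distributions. Markov's inequality therefore gives
\begin{equation}
\phi(\boldsymbol\lambda,\sigma)\leq2^{-N(S-\zeta)}.
\label{eq:phimax}
\end{equation}
If $\sigma$ is uniformly random, these entries are independent and have $\Gamma$-invariant distributions. Under an invariant distribution $R'$ has expectation at most $1$, because $q$ and $\bar q$ give each orbit the same weight. Hence
\begin{equation}
\av{\phi(\boldsymbol\lambda,\sigma)}_\sigma\leq2^{-N(C-\zeta)}.
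\label{eq:phimean}
\end{equation}

Draw the strings $c(m)$ independently and uniformly from $\Gamma^N$. For fixed $\boldsymbol\lambda$ and $m'$, consider the independent variables
\begin{equation}
Y_m=2^{N(G_*-\zeta)}\phi(\boldsymbol\lambda,c(m)e(m')).
\end{equation}
They lie in $[0,1]$ by Eq.~\eqref{eq:phimax}. By Eq.~\eqref{eq:phimean}, their means sum to at most $2^{N(J+G_*-C)}\leq1$. Since $2^Y\leq1+Y$ on $[0,1]$, we have $\av{2^{\sum_mY_m}}\leq\exp(1)<4$. Put
\begin{equation}
K=2+\log(M|\Lambda|^N)=O(N).
\end{equation}
The probability that $\sum_mY_m\geq K$ is less than $1/(M|\Lambda|^N)$. By a union bound, we can fix $c$ so that $\sum_mY_m\leq K$ for \emph{all} $\boldsymbol\lambda$ and $m'$.

\emph{The test.} Define
\begin{equation}
F(y,\sigma)=2^{N(G_*-\zeta)}\,\mathbf 1[\sigma^{-1}y\in A]+\frac1M.
\end{equation}
By the choice of $c$, for all $\boldsymbol\lambda$ and $m'$,
\begin{equation}
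\sum_m\av{F(y,c(m)e(m'))}_{\boldsymbol\lambda}\leq K+1.
\label{eq:column}
\end{equation}
For $L$ consecutive blocks, put
\begin{equation}
T=\frac{\sum_{m_0,\ldots,m_L}\prod_{l=1}^LF(y_l,c(m_{l-1})e(m_l))}{M(K+1)^L}.
\end{equation}
Under a product of deterministic strategies, the blocks are independent, so the expectation of each product factorizes. Sum over $m_0$, then $m_1$, and so on through $m_{L-1}$, applying Eq.~\eqref{eq:column} each time. The sum over $m_L$ contributes $M$. Thus $\av{T}\leq1$.

Given $n$ trials, compute $T$ from the complete blocks for each of the $N$ offsets, and let $T_n$ be the average of the results. The Markov bound turns $T_n$ into a protocol valid for memoryless models.

For the source, keep only the term with the true offset and messages. Undoing the drift~\eqref{eq:code} gives independent blocks with distribution $q^{\otimes N}$. In each of them, $\log F\geq N(G_*-\zeta)$ if the block is in $A$, and $\log F\geq-NJ$ in any case. By the strong law of large numbers,
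\begin{equation}
G_0\geq(1-\beta_N)(G_*-\zeta)-\beta_NJ-\frac{\log(K+1)}N.
\end{equation}
For large $N$ this is at least $G_*-\eta$. Together with Eq.~\eqref{eq:memupper}, it proves Theorem~2(b).

\subsection{Markovian Sign Flips}

Both parts of Theorem~3 follow from one recursion. Let $\rho=1-2\epsilon\in[0,1)$. For $z>0$ and signs $t_1,t_2,\ldots$, define
\begin{equation}
\nu_n=\Big\langle\prod_{k=1}^n\frac{1+zs_kt_k}2\Big\rangle,
\end{equation}
where the average is over the drift. Let $\mu_{n+1}\nu_n$ be the same average with an extra factor $s_{n+1}$. Then $\nu_0=1$ and $\mu_1=0$. The conditional mean of $s_{k+1}$ given the earlier signs is $\rho s_k$. So, as long as the denominators do not vanish,
\begin{equation}
\nu_k=\nu_{k-1}\frac{1+z\mu_kt_k}2,\qquad
\mu_{k+1}=\rho\,\frac{\mu_k+zt_k}{1+z\mu_kt_k}.
\label{eq:filter}
\end{equation}

For (a), take $z=v$ and $t_k=w(x_k)$. Then $\mu_k$ is the conditional mean of $s_k$ given the earlier records, and $x_k$ has conditional distribution $q^{[v\mu_k]}$. The data form an LR model with memory if $|\mu_k|\leq1/(2v)$ for all histories. Let
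\begin{equation}
\varphi(y)=\rho\,\frac{y+v}{1+vy},
\end{equation}
which is nondecreasing and concave on $[0,1]$. The addition rule for $\tanh$ shows that $|\mu_{k+1}|\leq\varphi(|\mu_k|)$, with equality when all $t_k$ are $+1$.

The condition $\varphi(1/(2v))\leq1/(2v)$ is equivalent to $\rho\leq3/(2+4v^2)$, that is, to $\epsilon\geq\epsilon_{\text{mem}}$. If it holds, induction gives $|\mu_k|\leq1/(2v)$ for all histories. If it fails, $\varphi(y)-y$ is positive at both ends of $[0,1/(2v)]$. By concavity, it is bounded away from zero on this interval. A finite run of values $w=+1$ then makes the conditional distribution nonlocal. The run has positive probability, so $\Gm>0$ by Eq.~\eqref{eq:gmem}.

For (b), take $z=2v>1$. We have
\begin{equation}
q^{[sv]}=\sum_{t=\pm1}\frac{1+zst}2\,q^{[t/2]}.
\end{equation}
So the distribution of the records is an affine combination of the products $\bigotimes_kq^{[t_k/2]}$ with coefficients $\nu_n$. If these coefficients are nonnegative, it is a memoryless LR model.

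Conversely, suppose that $\nu_n<0$ for some signs $t_1,\ldots,t_n$. Put
\begin{equation}
V=\prod_{k=1}^n\frac{1+2t_kw(x_k)}2.
\end{equation}
Its expectation for the source is $\nu_n$. Under any product of local distributions its expectation is nonnegative, by the CHSH inequality $|\av{w}|\leq1/2$. For small $\theta>0$, the statistic $1-\theta V$ is positive, and its logarithm has positive mean for the source. Multiply it over consecutive blocks of length $n$. The block process is ergodic because the drift is irreducible and aperiodic. Hence $G_0>0$.

It remains to decide when a negative coefficient occurs. For $|\mu_k|<1/z$, Eq.~\eqref{eq:filter} gives $|\mu_{k+1}|\leq\psi(|\mu_k|)$, where
\begin{equation}
\psi(y)=\rho\,\frac{z-y}{1-zy}=y+\frac{zy^2-(1+\rho)y+\rho z}{1-zy}.
\label{eq:psi}
\end{equation}
Equality holds along the alternating sequence $t_k=(-1)^{k-1}$, for which $\mu_kt_k=-|\mu_k|$. The function $\psi$ is nondecreasing on $[0,1/z)$.

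If $(1+\rho)^2\geq4\rho z^2$, the smaller root $y_-$ of the quadratic in Eq.~\eqref{eq:psi} satisfies $0\leq y_-\leq(1+\rho)/(2z)<1/z$. By induction, $|\mu_k|\leq y_-$ and $\nu_k>0$ for all $k$ and all signs.

Otherwise $\rho>0$, and $\psi(y)-y$ is bounded below by a positive constant. Along the alternating sequence there is then a first $k$ with $|\mu_k|\geq1/z$, and $\nu_{k-1}>0$. If $|\mu_k|>1/z$, then $\nu_k<0$. If $|\mu_k|=1/z$, then $\nu_k=0$, and the definition of $\nu_{k+1}$ gives
\begin{equation}
\nu_{k+1}=\tfrac14z\rho\,t_{k+1}\nu_{k-1}(\mu_k+zt_k).
\end{equation}
This is negative for one choice of $t_{k+1}$.

Finally, $(1+\rho)^2\geq4\rho z^2$ is equivalent to $\epsilon^2/(1-\epsilon)^2\geq1-z^{-2}$, that is, to $\epsilon\geq\epsilon_0$. This completes the proof of Theorem~3.

\subsection{Rare Switches and Weak Violations}

The upper bound in Theorem~4 is Eq.~\eqref{eq:order}. For the lower bound, we choose each trial's Bell function using the trials on both sides of it.

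Let $p_s\in\cL$ be closest to $q_s$, and write $q_s/p_s=1+f_s$. Pinsker's inequality and the hypotheses give $\max_x|f_s(x)|=O(\delta)$. Moreover, $\av{f_s}_p\leq0$ for all $p\in\cL$, and
\begin{equation}
\av{f_s}_{q_s}=\av{f_s^2}_{p_s}=O(\delta^2).
\label{eq:fmean}
\end{equation}
Since $q_1$ and $q_2$ are separated, Hoeffding's inequality provides a classifier that distinguishes them from $d=\Theta(\log(1/\delta))$ independent samples, with both error probabilities at most $\delta^2$.

Use blocks of length $N=d^2$. For each position $d<k\leq N-d$ in a block, classify the preceding $d$ records and, separately, the following $d$ records. If the verdicts agree, call their value $\hat s_k$. Otherwise put $\hat s_k=0$, with $f_0=0$. Define
\begin{equation}
U=\sum_{k=d+1}^{N-d}f_{\hat s_k}(x_k).
\end{equation}
Under a product of local distributions, $\hat s_k$ is independent of $x_k$, so $\av{U}\leq0$. Also $|U|=O(N\delta)$, which is less than $1/2$ for small $\delta$. Multiplying $1+U$ over the blocks thus gives a protocol valid for memoryless models. The block process is ergodic, so this protocol attains the rate $\av{\log(1+U)}/N$.

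We now estimate the moments of $U$ for the source. The stationary probabilities are $\pi_1=\epsilon_2/(\epsilon_1+\epsilon_2)$ and $\pi_2=1-\pi_1$. The chain is reversible. Hence the probability of a switch within $d$ steps on each side of $k$ is at most
\begin{equation}
\sum_s\pi_s(d\epsilon_s)^2=d^2\epsilon_1\epsilon_2.
\end{equation}
If $\hat s_k$ is the state opposite to $s_k$, then either this event occurs or a window of constant state is misclassified. So an opposite verdict has probability at most $d^2\epsilon_1\epsilon_2+2\delta^2=o(\delta)$. The probability that $\hat s_k\neq s_k$ is at most $2d\delta^\gamma+2\delta^2=o(1)$.

Given the drift, $\hat s_k$ and $x_k$ are independent. An opposite verdict changes the conditional mean of the $k$'th term by $O(\delta)$. The verdict $0$ changes it by $O(\delta^2)$, according to Eq.~\eqref{eq:fmean}. Since $d=o(N)$,
\begin{equation}
\av{U}=N\sum_s\pi_s\av{f_s}_{q_s}+o(N\delta^2).
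\end{equation}

Except with probability $O(N\delta^\gamma)$, the state is constant on the block and all verdicts are correct. The exceptional event contributes $O(N^3\delta^{2+\gamma})$ to $\av{U^2}$. Given a constant state $s$, the sum $\sum_{k=d+1}^{N-d}f_s(x_k)$ has second moment at most $N\av{f_s^2}_{q_s}+O(N^2\delta^4)$. Therefore
\begin{equation}
\av{U^2}\leq N\sum_s\pi_s\av{f_s^2}_{q_s}+o(N\delta^2).
\end{equation}
Use $\ln(1+U)\geq U-U^2/2-|U|^3$ and $N^3\delta^3=o(N\delta^2)$ to obtain
\begin{align}
\frac{\av{\ln(1+U)}}N&\geq\sum_s\pi_s\av{f_s-f_s^2/2}_{q_s}-o(\delta^2)\notag\\
&=\ln2\,\sum_s\pi_sS(q_s)-o(\delta^2).
\end{align}
The last step uses $S(q_s)=\av{\log(1+f_s)}_{q_s}$. This proves Theorem~4.

\section{Conclusion}

For stationary ergodic sources, a PBR protocol attains the best rate of any analysis that closes the memory loophole. What fails under drift is that this rate equals the best rate against memoryless models. Equation~\eqref{eq:cost} gives the largest possible difference for symmetry drifts with a local average, and simple two-state drifts can make the loss total. In such cases the data really do have a local explanation with memory, so the remedy must be experimental. For example, if the state of the drift is known to the analyst before each trial's settings are chosen, using the matching Bell function restores the rate $\av{S(q_{s_1})}$.

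Our models with memory use the past records of all parties. We have not determined the optimal rate against devices that remember only their own settings and outcomes. It lies between $\Gm$ and $G_0$. The exact trade-off for drifts that do not act by symmetries also remains open.

\appendix*
\section{}

\subsection{Statistical Facts}
\label{app:stat}

For the Markov bound, linearity gives $\av{T_n}\leq1$ for every memoryless model. Hence $\text{Prob}(T_n\geq1/\alpha)\leq\alpha$.

For the comparison bound, take $G<G'<G''$. Validity implies
\begin{equation}
Q_n\big(\pv_n\leq2^{-nG''},\ Q_n/P_n\leq2^{nG'}\big)\leq2^{-n(G''-G')}.
\end{equation}
Along the subsequence, the second event has probability tending to $1$, so the first has probability tending to $0$. A protocol attaining a rate above $G''$ would make the probability of the first event tend to $1$, also after conditioning on any fixed event of positive probability.

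We use the following result from Sec.~III\,C of Ref.~\cite{ZGK}; see also Ref.~\cite{Acin}. If $p\in\cL$ minimizes $D(q|p)$, then $R=q/p$, with $R=0$ where $q=0$, is a Bell function. It satisfies $\av{\log R}_q=S(q)$. Mixing $R$ with the constant $1$ and rounding down gives strictly positive rational Bell functions whose expected logarithms approach $S(q)$.

Mixing $p$ with $u$ shows that $S(q)$ is the infimum of $D(q|p)$ over strictly positive $p\in\cL$. So $S$ is upper semicontinuous. It is lower semicontinuous because $D$ is and $\cL$ is compact.

Every no-signaling distribution $q$ is in the affine hull of $\cL$~\cite{Pironio}. The distribution $u$ is the uniform mixture of the $p_\lambda$, so it is in the relative interior of $\cL$. Thus $(1-\tau)u+\tau q\in\cL$ for some $\tau>0$. For nonlocal $q$, convexity then gives
\begin{equation}
S(q)\leq(1-\tau)D(q|u)<D(q|u).
\end{equation}
This is the inequality $S<C$ for outcome relabelings.

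It also follows that the point $p$ in the outage example lies strictly between $u$ and $q$. It is therefore strictly positive, and $S(q_\delta)\leq D(q_\delta|p)=O(\delta^2)$. Since $\cL$ is a polytope, some linear inequality valid on $\cL$ is tight at $p$ and violated by $q$. It is violated by $q_\delta$ by an amount of order $\delta$. Pinsker's inequality gives $S(q_\delta)=\Omega(\delta^2)$.

\subsection{Evaluating the CHSH Trade-off}
\label{app:chsh}

The distributions $q^{[\pm1/2]}$ are the uniform mixtures of the deterministic strategies with CHSH value $\pm2$. Let $r=(1-|z|)/2$. For $r\geq1/4$, $q^{[z]}$ is local. For $r\leq1/4$,
\begin{equation}
S(q^{[z]})=r\log3+\log\tfrac43-H_2(r),
\end{equation}
which is the binary divergence from $r$ to $1/4$. The upper bound follows by comparison with $q^{[\pm1/2]}$. The lower bound follows by applying the data-processing inequality to $w$.

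Regard this strength as a function of $y=H_2(r)\in[0,1]$. The inverse of $H_2$ on $[0,1/2]$ is convex, so the strength is convex for $y\leq H_2(1/4)$. It is nonnegative there and vanishes at the right endpoint. Its extension by zero is therefore convex and nonincreasing.

For sign drifts, $q_\kappa$ ranges over the $q^{[z]}$ with $|z|\leq v$, and $I(\kappa)=H_2(r)-H_2(r_0)$. Jensen's inequality shows that a constant $\kappa$ is optimal in Eq.~\eqref{eq:g}, which proves Eq.~\eqref{eq:chshg}. Finally, $C=1-H_2(r_0)$, so
\begin{equation}
C-h_*=1-H_2(1/4)>0.18>S
\end{equation}
for all $1/2<v\leq1/\sqrt2$. Hence $\min(S,C-J)=S$ for $J\leq h_*$. The supremum in Eq.~\eqref{eq:cost} is achieved at $J=\min(h,h_*)$, and Eq.~\eqref{eq:chshcost} follows.

\end{document}
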